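# The Limits of First-Order Postulates for Distance-based Revision

Claude

*Autonomous unpublished manuscript*

## Abstract

Lehmann, Magidor, and Schlechta revise a theory by keeping the models of the new information that are nearest to its own. Their characterizations use loops of unbounded length. Schlechta and Ben-Naim showed that, for operators on arbitrary sets of valuations, finite *universal* conditions cannot replace these loops. We allow arbitrary quantifiers, and we treat the consistency and definability preserving revision operators of classical propositional logic.

First, no finite set of first-order postulates about entailment and revision characterizes a family lying between the metric operators and all distance operators, either in an infinite language or in all finite languages at once.

Second, without symmetry and in an infinite language, no set of universal conditions suffices, even if each applies revision countably many times. If the language is countably infinite and the continuum hypothesis holds, neither do continuum many conditions with arbitrary finite quantifier prefixes and arbitrary auxiliary relations.

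Third, if postulates may also say that a theory is equivalent to an atom, then one postulate characterizes the symmetric distance operators in all languages, and one characterizes the distance operators in all finite languages.

## 1 Introduction

Belief revision asks how a theory should change when new information contradicts it. Since (Alchourrón, Gärdenfors, and Makinson 1985), a method of revision is considered understood once a short list of postulates is known to hold for exactly the operators it produces. The AGM postulates themselves say almost nothing about the relation between the revisions of different theories, and hence little about iteration.

The approach of (Lehmann, Magidor, and Schlechta 2001) supplies such a relation. One pseudo-distance between valuations governs all revisions: the models retained are those models of the new information that are nearest to the models of the old theory. The authors characterized the symmetric case in all languages and the general case in finite languages. Two questions remained. Their conditions forbid loops of every length, so one would like a finite replacement. They also left open whether the non-symmetric infinite case has conditions in their style.

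Schlechta (2004) and Ben-Naim (2006) gave a partial answer to the first question. For operators on all sets of valuations, there is no "normal" characterization, that is, none that is universally quantified and applies the operator a bounded number of times. Ben-Naim conjectured the same for revision operators on theories. Turán and Yaggie (2015) studied characterizability for the revision of a fixed theory by a partial order, again with postulates that quantify universally over formulas. Related loop axioms for comparative similarity, with quantifiers over points only, appear in (Williamson 1988).

None of this excludes a finite characterization with existential quantifiers over theories. Such quantifiers are powerful. A theory is a *set* of valuations, and by quantifying over sets one sentence can say that a graph has no cycle of any length.

The present paper contains three results.

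- **No finite set of first-order postulates about entailment and revision suffices**, whatever its quantifiers and even with the help of a normal condition (Proposition 10). This holds for each infinite language and for the finite languages taken together. It includes Ben-Naim's conjecture, and it extends to update by a symmetric distance.
- **In the non-symmetric infinite case, infinitely many conditions do not suffice either** (Proposition 13). Universal conditions of countable length fail outright. For a countable language, under the continuum hypothesis (CH), so do continuum many conditions with arbitrary quantifiers over theories.
- **One postulate suffices if it may mention atoms**, provided that the distance is symmetric or the language is finite (Proposition 16).

Lehmann *et al.* report a personal communication by Areces and Becher of a representation result for the non-symmetric infinite case, in a partly existential style. We have not seen its conditions. Proposition 13 restricts the form that any such result can take for the operators considered here.

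Section 2 recalls the framework and Section 3 defines the kinds of characterization. The negative results are in Section 4 and the positive one is in Section 5. Section 6 concludes.

## 2 Background

### 2.1 Pseudo-distances

**Definition 1.** A *pseudo-distance* on a set $\mathcal V$ is a function $d$ from $\mathcal V\times\mathcal V$ to a totally ordered set. It is *symmetric* iff always $d(v,w)=d(w,v)$. It *respects identity* iff it has a least value, taken exactly on the pairs $(v,v)$. A *metric* is a real-valued distance in the usual sense.

**Definition 2.** For $V,W\subseteq\mathcal V$,
$$V\mid_d W=\{w\in W:\exists v\in V\ \forall v'\in V\ \forall w'\in W,\ d(v,w)\le d(v',w')\}.$$

We write $v$ for $\{v\}$ in the arguments of an operator. The next notion describes comparisons of distances that an operator makes visible.

**Definition 3.** Let $\mid$ be a binary operation on subsets of $\mathcal V$. The pair $(v,w)$ is *linked* to $(v',w')$ iff $v=v'$, or
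$$w\in v\mid\{w,w'\}\quad\text{and}\quad w\notin v'\mid\{w,w'\}.$$

**Lemma 4.** If $(v,w)$ is linked to $(v',w')$ for $\mid_d$, then
$$w\in\{v,v'\}\mid_d\{w,w'\}\quad\text{iff}\quad d(v,w)\le d(v',w').$$

**Proof.** The case $v=v'$ is the definition. Otherwise $d(v,w)\le d(v,w')$ and $d(v',w')<d(v',w)$. So $w$ is selected iff $d(v,w)$ is least among the four values, which holds iff $d(v,w)\le d(v',w')$. ∎

### 2.2 Distance-based revision operators

**Notation 5.** A *language* is a classical propositional language over a non-empty set $\mathcal A$ of atoms. It is called finite, countable, etc. when $\mathcal A$ is. A valuation is identified with the set of atoms it makes true, and $\mathcal V$ is the set of valuations. We write $M_\Gamma$ for the set of models of $\Gamma$, and $\mathbf D$ for the set of all $M_\Gamma$ with $\Gamma$ consistent.

Thus $\mathbf D$ consists of the non-empty closed subsets of the compact space $2^{\mathcal A}$. It contains all non-empty finite sets.

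Suppose that a revision $\star$ of consistent theories by consistent theories respects logical equivalence and returns consistent, deductively closed theories. Then it is described completely by $M_\Gamma\mid M_\Delta=M_{\Gamma\star\Delta}$. We use this description throughout.

**Definition 6.** An *operator* is a function $\mid\;:\mathbf D\times\mathbf D\to\mathbf D$. A pseudo-distance $d$ *represents* it iff $V\mid W=V\mid_dW$ for all $V,W\in\mathbf D$. In that case $\mid$ is a *distance operator*. It is called symmetric, metric, etc. iff some representing $d$ is.

A pseudo-distance is *Hamming-inequality respecting* (HIR) iff $|v\triangle w|<|v\triangle x|$ implies $d(v,w)<d(v,x)$ (Ben-Naim 2006).

The requirement $V\mid W\in\mathbf D$ expresses preservation of consistency and definability, for arguments that are sets of models of theories.

### 2.3 Characterizations

**Proposition 7 (Lehmann, Magidor, and Schlechta 2001).** An operator is a symmetric distance operator iff always $V\mid W\subseteq W$ and, for every $k\ge1$ and $V_0,\dots,V_k\in\mathbf D$, with $V_{k+1}=V_0$:

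*(loop)* if $V_i\mid(V_{i-1}\cup V_{i+1})$ meets $V_{i-1}$ for $1\le i\le k$, then $V_0\mid(V_k\cup V_1)$ meets $V_1$.

## 3 Quantified characterizations

**Definition 8.** A *postulate* is a first-order sentence about the structure $(\mathbf D,\subseteq,\mid)$. An *extended postulate* may also use a unary predicate $\mathrm{At}$, true exactly of the sets $M_p$ with $p\in\mathcal A$.

Inclusion defines unions, intersections, disjointness and singletons. It also defines the sets of models of single formulas, which are the closed sets with closed complement. So a postulate can quantify in any pattern over theories, formulas and valuations, and it can nest revisions freely. Each AGM postulate is a postulate in this sense, and so is *(loop)* for each fixed $k$.

Extended postulates can also speak about the vocabulary of the language, as the relevance axiom of (Parikh 1999) does.

The next definition follows Ben-Naim in admitting completely arbitrary auxiliary relations.

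**Definition 9.** Fix a language. A *quantified condition* of length $t\ge1$ has the form
$$Q_1V_1\,Q_1'W_1\cdots Q_tV_t\,Q_t'W_t:\quad (V_i,\,W_i,\,V_i\mid W_i)_{1\le i\le t}\in\Phi .$$
Here each quantifier is $\forall$ or $\exists$ and ranges over $\mathbf D$, and $\Phi$ is any subset of $\mathbf D^{3t}$. The condition is *normal* iff all its quantifiers are universal. A *countable normal condition* is defined like a normal one, with the index $i$ ranging over a finite or countably infinite set.

In a fixed language, every extended postulate is equivalent to a quantified condition. To see this, put it in prenex form with $\mid$ occurring only in equations $X\mid Y=Z$ between variables. For each such equation add innermost quantifiers $\exists V\exists W$, and let $\Phi$ require $V=X$ and $W=Y$.

A set of postulates or conditions *characterizes* a family $\mathcal O$ iff $\mathcal O$ is exactly the set of operators satisfying all of them.

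## 4 Impossibility results

### 4.1 Finitely many postulates

As in Schlechta's Hamster Wheel, we use small distances to hide comparisons between larger ones. The wheel, however, has a visible pairing between its two rims, and a quantifier over sets can follow that pairing. Our construction has two chains of points with no pairing between them. Its loop runs along an antidiagonal of their *product*, and it closes only if the first chain is longer than the second.

Postulates cannot compare the two lengths. This last step is a standard composition argument, used for example for matroid representability in (Mayhew, Newman, and Whittle 2018).

**Proposition 10.** Let $\Sigma$ be a finite set of postulates and let $t\ge1$. There is $k\in\mathbb N$ such that the following holds in every language, finite or infinite, with at least $k$ atoms.

Let $\mathcal N$ be the set of operators represented by a metric with finitely many values, and let $\mathcal O\supseteq\mathcal N$ be a set of distance operators. Then $\mathcal O$ is not characterized by $\Sigma$ together with any set of normal conditions of length at most $t$.

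The case $\Sigma=\emptyset$, in an infinite language, is Ben-Naim's conjecture.

**Proof.** Let $m,n\ge5$ be distinct odd numbers. Partition $\mathcal V$ into non-empty clopen *cells* $A_0,\dots,A_m,B_0,\dots,B_n,Z$. Put $A=\bigcup A_i$ and $B=\bigcup B_j$. For $0\le i\le m$ and $0\le j\le n$, define the *level*
$$
\ell(i,j)=\begin{cases}
0&\text{if } i=0 \text{ and } 1\le j\le n-2,\\
0&\text{if } j=0 \text{ and } 1\le i\le m-2,\\
(n-1)/2&\text{if } i=j=0,\\
\lfloor (i+j)/2\rfloor&\text{otherwise.}
\end{cases}
$$
The pairs $(i,j)$ of the last case are called *regular*. Their level is positive.

For $v\in A_i$ and $w\in B_j$, put $\ell(v,w)=\ell(w,v)=\ell(i,j)$. All other pairs of valuations have level $0$. Define
$$d_\ell(v,v)=0,\qquad d_\ell(v,w)=2-\frac1{1+\ell(v,w)}\quad(v\ne w).$$
The non-zero values lie in $[1,2)$, so $d_\ell$ is a metric. The set $V\mid_{d_\ell}W$ is non-empty, and it is either $V\cap W$ or the intersection of $W$ with a union of cells. Hence $d_\ell$ represents an operator in $\mathcal N$.

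Call an argument $(V,W)$ *long* iff all pairs in $V\times W$ have positive level. Then one of $V,W$ lies in $A$ and the other in $B$. We call them the *$A$-side* and the *$B$-side*.

A long argument is *critical* iff its $B$-side meets $B_0$ and its $A$-side meets both $A_0$ and $A\setminus A_0$. Its sides are then contained in $A_0\cup A_{m-1}\cup A_m$ and $B_0\cup B_{n-1}\cup B_n$.

Let $\mid_{m,n}$ agree with $\mid_{d_\ell}$, except that on critical arguments
$$
V\mid_{m,n}W=\begin{cases}W\cap B_0&\text{if }W\subseteq B,\\ W\setminus A_0&\text{if }W\subseteq A.\end{cases}
$$
This is an operator. Explicitly, $V\mid_{m,n}W$ is given by the first of the following cases that applies.

*Case 1:* $V\cap W\neq\emptyset$. The value is $V\cap W$.

*Case 2:* $(V,W)$ is not long. The value is $\{w\in W:\exists v\in V,\ \ell(v,w)=0\}$.

*Case 3:* $(V,W)$ is critical. The value is the one just stated.

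*Case 4:* $V\cup W$ meets both $A_0$ and $B_0$. Then the $A$-side lies in $A_0$ and all levels equal $(n-1)/2$. The value is $W$.

*Case 5:* otherwise. All index pairs that occur are regular. Let $x$ and $y$ be the least indices of the cells met by $V$ and by $W$. If $x+y$ is odd, the value is the part of $W$ in the cell of index $y$. If $x+y$ is even, it is the part of $W$ in the cells of indices $y$ and $y+1$.

We will show four claims.

1. If $m<n$, then $\mid_{m,n}\in\mathcal N$.
2. If $m>n$, then $\mid_{m,n}$ is not a distance operator.
3. If $n\ge t+3$, then on any $t$ arguments $\mid_{m,n}$ agrees with some member of $\mathcal N$.
4. There is $k$, depending only on $\Sigma$ and $t$, with this property. In every language with at least $k$ atoms, there are odd numbers $s>r\ge t+4$ and choices of cells for which $\mid_{r,s}$ and $\mid_{s,r}$ satisfy the same members of $\Sigma$.

Now suppose that $\mathcal O$ has a characterization of the stated kind. By (1), $\mid_{r,s}$ satisfies $\Sigma$. By (4), so does $\mid_{s,r}$. By (3), $\mid_{s,r}$ satisfies every instance of the normal conditions. So it belongs to $\mathcal O$, which contradicts (2).

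*Proof of (1).* In a critical argument at least one of the index pairs $(m-1,0)$, $(m,0)$ occurs. Both have level $(m-1)/2$. Every other pair that occurs has level at least $(n-1)/2$, which is larger. So the value prescribed on critical arguments is $V\mid_{d_\ell}W$.

*Proof of (2).* Suppose $g$ represents $\mid\;=\;\mid_{m,n}$. Choose $a_i\in A_i$ and $b_j\in B_j$, and write $g(i,j)$ for $g(a_i,b_j)$.

Suppose that $i+j$ is odd and the four pairs in $\{i,i+1\}\times\{j-1,j\}$ are regular. Three of them have the same level, and $(i+1,j)$ has a higher one. So $(a_i,b_j)$ is linked to $(a_{i+1},b_{j-1})$, and $b_j\in\{a_i,a_{i+1}\}\mid\{b_j,b_{j-1}\}$. By Lemma 4,
$$g(i,j)\le g(i+1,j-1).\tag{2.1}$$
For $0\le i<m$ and $1\le j\le n$, the four pairs are regular provided that $i=0$ implies $j=n$, and $j=1$ implies $i=m-1$.

For even $i$ with $0\le i\le m-n-2$, we therefore have
$$g(i,n)\le g(i+1,n-1)\le g(i+2,n-2)<g(i+2,n).$$
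The last step holds because $a_{i+2}\mid\{b_{n-2},b_n\}=\{b_{n-2}\}$. Chaining these inequalities and then applying (2.1) $n$ times gives
$$g(0,n)<g(m-n,n)\le g(m-n+1,n-1)\le\dots\le g(m,0).\tag{2.2}$$

On the other hand, $a_0\mid\{b_0,b_n\}=\{b_0,b_n\}$ and $a_m\mid\{b_0,b_n\}=\{b_0\}$. So $(a_0,b_n)$ is linked to $(a_m,b_0)$. The argument $(\{a_0,a_m\},\{b_0,b_n\})$ is critical and has value $\{b_0\}$. Lemma 4 gives $g(m,0)<g(0,n)$, contradicting (2.2).

*Proof of (3).* Fix $t$ arguments. As $n-2>t$, there is $c$ with $1\le c\le n-2$ that is not the least index met by the $B$-side of any long argument among them.

Obtain $\ell'$ from $\ell$ by adding $m$ to $\ell(0,0)$ and to every positive $\ell(i,j)$ with $j>c$. As before, $d_{\ell'}$ represents a member of $\mathcal N$. We compare it with $\mid_{m,n}$ on the given arguments.

Cases 1 and 2 are unaffected. In Case 3, the pairs $(m-1,0)$ and $(m,0)$ keep level $(m-1)/2$, and every other pair that occurs is raised by $m$. So $d_{\ell'}$ gives the prescribed value. In Case 4, all levels are raised equally.

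In Case 5, let $j\ne c$ be the least index on the $B$-side. The pairs of least level have $B$-index $j$ or $j+1$. Pairs with these two indices receive the same increase, and pairs with larger indices receive at least as much. So the pairs of least level do not change.

*Proof of (4).* Write $\equiv_q$ for agreement on first-order sentences of quantifier rank at most $q$. We use two standard facts (see Libkin 2004):

- In a finite relational signature, $\equiv_q$ has finitely many classes.
- The relation $\equiv_q$ is preserved by disjoint unions with the parts marked. One plays the Ehrenfeucht–Fraïssé games on the parts separately.

Given $k$ of the atoms, let $\Omega$ be the space of valuations of the remaining ones. It is a single point if none remain. The assignments to the $k$ atoms divide $\mathcal V$ into $2^k$ clopen copies of $\Omega$. We take the $A_i$ and $B_j$ among these copies.

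For $r\ge5$, let $\mathfrak S_r$ be the structure whose elements are the closed subsets of $\{0,\dots,r\}\times\Omega$, the empty set included. For $X\neq\emptyset$, let $\iota(X)$ be the least index met by $X$. The structure has these relations:

- inclusion;
- "$\iota(X)$ is even";
- "$Y$ is the part of $X$ with index $\iota(X)$";
- "$Y$ is the part of $X$ with index $\iota(X)$ or $\iota(X)+1$";
- three predicates naming the *regions* $\{0\}\times\Omega$, $\{1,\dots,r-2\}\times\Omega$ and $\{r-1,r\}\times\Omega$.

Let $\mathfrak Z$ consist of the closed subsets of $Z$, under inclusion.

Identify $V\in\mathbf D$ with the triple $(V\cap A,V\cap B,V\cap Z)$. This identifies $\mathbf D$ with the triples of closed sets that are not all empty. We claim that $\subseteq$ and $\mid_{m,n}$ are defined in the disjoint union $(\mathfrak S_m,\mathfrak S_n,\mathfrak Z)$ by formulas independent of $m$, $n$, $k$ and the language.

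Inclusion and Case 1 are componentwise. Whether $\ell(v,w)=0$ depends only on which of the six regions, or $Z$, contain $v$ and $w$. Hence the conditions and the values of Cases 2, 3 and 4 are expressed using inclusion and the region predicates. Case 5 is expressed by the parity predicate and the two "part" relations. This proves the claim.

So $\Sigma$ translates into finitely many sentences about the disjoint union, of rank at most some $q$ that depends only on $\Sigma$. Let $N$ be the number of $\equiv_q$-classes in the signature of the $\mathfrak S_r$. Choose $k$ with $2^k>4t+4N+12$.

Whatever $\Omega$ is, among the $N+1$ odd numbers from $2t+5$ to $2t+2N+5$ there are $r<s$ with $\mathfrak S_r\equiv_q\mathfrak S_s$. Use the same $r+s+2$ copies of $\Omega$ for $\mid_{r,s}$ and for $\mid_{s,r}$, so that $Z$ is the same. Then
$$(\mathfrak S_r,\mathfrak S_s,\mathfrak Z)\equiv_q(\mathfrak S_s,\mathfrak S_r,\mathfrak Z),$$
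and (4) follows. ∎

The construction also applies to the pointwise use of a distance, found in counterfactuals (Lewis 1973) and in update (Katsuno and Mendelzon 1992). Put $V\diamond_dW=\bigcup_{v\in V}(v\mid_dW)$.

**Corollary 11.** Let $\Sigma$ be a finite set of postulates. In every language with sufficiently many atoms, if $\Sigma$ holds for all operators of the form $\diamond_d$ with $d$ a metric, then it holds for an operator that is not $\diamond_g$ for any symmetric pseudo-distance $g$.

**Proof.** Put $V\diamond_{m,n}W=\bigcup_{v\in V}(v\mid_{m,n}W)$. This set is $V\cap W$ together with the intersection of $W$ with a union of cells, so $\diamond_{m,n}$ is an operator. Postulates about it translate into postulates about $\mid_{m,n}$. By (1) and (4), some $\diamond_{m,n}$ with $m>n$ satisfies $\Sigma$.

Suppose it equals $\diamond_g$ with $g$ symmetric. Then $v\mid_{m,n}W=v\mid_gW$ for all $v$ and $W$. Under the hypothesis of (2.1), the first arguments $a_i$ and $b_{j-1}$ give $g(i,j)=g(i,j-1)=g(i+1,j-1)$. So (2.2) still holds.

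But $b_0\mid_{m,n}\{a_0,a_m\}=\{a_m\}$ and $a_0\mid_{m,n}\{b_0,b_n\}=\{b_0,b_n\}$. Hence $g(m,0)<g(0,0)=g(0,n)$, a contradiction. ∎

### 4.2 The non-symmetric infinite case

Since $V\mid w$ is non-empty, some point of $V$ must be nearest to $w$. With symmetry, $w\mid V$ tells us which. Without symmetry the operator need not tell us, and a representing distance has to make all these choices compatibly. We show that this can encode whether a set of countable ordinals is stationary.

We recall what is needed (see Jech 2003). A *club* is a closed unbounded subset of $\omega_1$. A set is *stationary* iff it meets every club. Countable sets, and countable unions of non-stationary sets, are non-stationary. Fodor's lemma says that a function with $f(\delta)<\delta$ on a stationary set is constant on a stationary subset.

Let $\Lambda$ be the club of non-zero countable limit ordinals. For each $\delta\in\Lambda$, fix a strictly increasing sequence $\eta_\delta:\omega\to\delta$ with supremum $\delta$. For $\delta\neq\varepsilon$, let $s(\delta,\varepsilon)$ be the least $i$ with $\eta_\delta(i)\ne\eta_\varepsilon(i)$.

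A *row* is an element of $\Lambda\times\omega$. For $\delta\ne\varepsilon$ and $i\le s(\delta,\varepsilon)$, draw an *arc*
$$\text{from }(\varepsilon,\ s(\delta,\varepsilon)+1)\quad\text{to}\quad(\delta,i).$$
Two rows are joined by at most one arc. Given $S\subseteq\Lambda$, the arc is *active* iff $\delta,\varepsilon\in S$.

The separation of the sequences in (†) below is classical in the theory of ladder systems (see Eklof and Mekler 2002).

**Lemma 12.** Let $S\subseteq\Lambda$.

(a) If $S$ is non-stationary, there is a real-valued function $f$ on the rows that increases strictly along active arcs and such that each $f(\delta,\cdot)$ has finite range.

(b) If $S$ is stationary, there is no function $f$ from the rows to a totally ordered set that increases strictly along active arcs and such that each $f(\delta,\cdot)$ has a least value.

**Proof.** (a) Take a club $C$ that contains $0$ and is disjoint from $S$. For $\delta\in S$, let $\gamma(\delta)=\max(C\cap\delta)$. Each fibre of $\gamma$ is countable. Enumerate it in order type at most $\omega$.

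Choose $k(\delta)\ge1$ so large that $\eta_\delta(k(\delta)-1)>\gamma(\delta)$, and that $k(\delta)>s(\delta,\varepsilon)$ for every $\varepsilon$ listed before $\delta$ in its fibre. Then, for distinct $\delta,\varepsilon\in S$,
$$\max(k(\delta),k(\varepsilon))>s(\delta,\varepsilon).\tag{†}$$
Within a fibre this holds by choice. If $\gamma(\varepsilon)<\gamma(\delta)$, then $\varepsilon\le\gamma(\delta)$, so the two sequences differ at position $k(\delta)-1$.

For $\delta\in S$, define
$$E(\delta,i)=\{\xi\in S\setminus\{\delta\}:k(\xi)\le s(\delta,\xi)<i\}.$$
Two distinct members $\xi,\xi'$ with $s(\delta,\xi)=s(\delta,\xi')$ would satisfy $s(\xi,\xi')\ge\max(k(\xi),k(\xi'))$, against (†). So $E(\delta,i)$ is finite. Also by (†), each member satisfies $s(\delta,\xi)<k(\delta)$. So $E(\delta,i)$ is constant for $i\ge k(\delta)$.

Let $\beta(\delta,i)$ be $2^{-i-1}$ for $i<k(\delta)$, and $0$ otherwise. Put
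$$f(\delta,i)=\beta(\delta,i)-|E(\delta,i)|$$
for $\delta\in S$, and $f(\delta,i)=0$ for $\delta\notin S$. Each $f(\delta,\cdot)$ has finite range.

Consider an active arc from $(\varepsilon,s+1)$ to $(\delta,i)$, where $i\le s=s(\delta,\varepsilon)$. If $\xi\in E(\delta,i)$, then $s(\delta,\xi)<s$, so $\xi\neq\varepsilon$ and $s(\varepsilon,\xi)=s(\delta,\xi)$. Hence $E(\delta,i)\subseteq E(\varepsilon,s+1)$.

*Case 1:* $i<k(\delta)$. Then $\beta(\varepsilon,s+1)<\beta(\delta,i)$.

*Case 2:* $k(\delta)\le i$. Then $\delta\in E(\varepsilon,s+1)\setminus E(\delta,i)$, while $0\le\beta\le1/2$.

In both cases, $f(\varepsilon,s+1)<f(\delta,i)$.

(b) Suppose $f$ exists, and let $f(\delta,\cdot)$ be least at $k(\delta)$. On some stationary subset of $S$, $k(\delta)$ has a constant value $k$. By $k$ applications of Fodor's lemma, this subset contains $\delta\ne\varepsilon$ with $s=s(\delta,\varepsilon)\ge k$. Then
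$$f(\delta,k)\le f(\delta,s+1)<f(\varepsilon,k)\le f(\varepsilon,s+1)<f(\delta,k),$$
which is impossible. ∎

**Proposition 13.** Let the language be infinite. Let $\mathcal N$ be the set of identity respecting distance operators, symmetric or not, and let $\mathcal O\supseteq\mathcal N$ be a set of distance operators.

(a) No set of countable normal conditions characterizes $\mathcal O$.

(b) Suppose that the language is countable and that CH holds. Then no set of at most $2^{\aleph_0}$ quantified conditions characterizes $\mathcal O$, even together with any set of countable normal conditions. In particular, no set of extended postulates does.

**Proof.** The space $\mathcal V$ contains a closed copy of $2^\omega\times2^\omega$, and hence continuum many disjoint Cantor sets. So we may identify the rows with distinct valuations in such a way that each $A_\delta=\{(\delta,i):i\in\omega\}$ is closed, being a convergent sequence with its limit.

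We may also choose further distinct valuations $b_\delta$ for $\delta\in\Lambda$, and $e_c,e'_c$ for each arc $c$. Fix a well-order $\lhd$ of $\mathcal V$ and a well-order of the arcs.

The *list* of a row $x=(\delta,i)$ consists of $b_\delta$ and of the *blocks* $\{e_c,e_c'\}$ of the arcs that have $x$ as an end. Given $S\subseteq\Lambda$, well-order this list as follows:

- First come the blocks of the arcs to $x$, then $b_\delta$, then the blocks of the arcs from $x$.
- In each of the two groups, blocks follow the fixed order of the arcs.
- Within a block, $e_c$ precedes $e_c'$, unless $c$ is an active arc to $x$. In that case $e'_c$ precedes $e_c$.

Call a pair of valuations $(v,w)$ *listed* iff $v$ is a row and $w$ is in its list. The lists of two rows with the same ordinal $\delta$ share only $b_\delta$. The lists of two rows with different ordinals share only the block of the arc joining them, if there is one. So, if all pairs in $V\times W$ are listed and $|V|,|W|\ge2$, then $V$ consists of the two ends of an arc $c$ and $W=\{e_c,e'_c\}$.

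Define $V\mid_SW$ by the first case that applies.

*Case 1:* $V\cap W\ne\emptyset$. The value is $V\cap W$.

*Case 2:* some pair in $V\times W$ is not listed. The value is $\{w\}$, where $w$ is the $\lhd$-least second component of such a pair.

*Case 3:* $V=\{x\}$. The value is $\{w\}$, where $w$ is the first element of $W$ in the list of $x$.

*Case 4:* $|W|=1$. The value is $W$.

*Case 5:* $V$ consists of the ends of an arc $c$ and $W=\{e_c,e'_c\}$. The value is $\{e_c\}$.

All values lie in $\mathbf D$, so $\mid_S$ is an operator. We will show four claims.

1. For fixed $V,W$, the value $V\mid_SW$ depends only on the membership in $S$ of at most two fixed ordinals.
2. If $S$ is non-stationary, then $\mid_S\in\mathcal N$.
3. If $S$ is stationary, then $\mid_S$ is not a distance operator.
4. Under the hypotheses of (b), if at most $\aleph_1$ quantified conditions hold for all $\mid_S$ with $S$ non-stationary, then they all hold for some $\mid_S$ with $S$ stationary.

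By (1), on any countably many arguments $\mid_S$ agrees with $\mid_{S'}$ for some countable $S'\subseteq S$. By (2), every $\mid_S$ therefore satisfies every countable normal condition that holds throughout $\mathcal N$. Now (a) follows from (3) with $S=\Lambda$, and (b) follows from (2), (3) and (4).

*Proof of (1).* The set $S$ matters only in Case 3. There it affects only the order within the first block that meets $W$, and this block does not depend on $S$.

*Proof of (2).* Take $f$ from Lemma 12(a). Order the rows totally by the value of $f$, breaking ties by $\lhd$, and call this order $\prec$. It well-orders each $A_\delta$. Define $d$ with three successive ranges of values:

- The pairs $(v,v)$ receive the least value.
- An unlisted pair $(v,w)$ with $v\neq w$ receives the value $w$, in a copy of $(\mathcal V,\lhd)$.
- The listed pairs $(x,w)$ come last. They are ordered first by $\prec$ on $x$, and then by the position of $w$ in the list of $x$.

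Then $d$ respects identity, and $\mid_d$ agrees with $\mid_S$ in Cases 1, 2 and 3.

In Case 4, $V$ either has two elements or lies in some $A_\delta$. So it has a $\prec$-least element, and $V\mid_dW=W$.

In Case 5, let $c$ go from $x$ to $y$. If $c$ is active, then $x\prec y$ and $x$ puts $e_c$ first. If $c$ is not active, both rows put $e_c$ first. Either way, $V\mid_dW=\{e_c\}$.

*Proof of (3).* Suppose $g$ represents $\mid_S$, and put $f(\delta,i)=g((\delta,i),b_\delta)$. Since $A_\delta\mid_Sb_\delta\ne\emptyset$, each $f(\delta,\cdot)$ has a least value.

Let $c$ be an active arc from $x$ to $y$. Then $(y,e_c')$ is linked to $(x,e_c)$, and $e_c'\notin\{x,y\}\mid_S\{e_c,e_c'\}$. Lemma 4 gives the middle inequality below, and Case 3 gives the other two:
$$f(x)<g(x,e_c)<g(y,e_c')<f(y).$$
This contradicts Lemma 12(b).

*Proof of (4).* We use the argument showing that the club filter lacks the Baire property (Halko and Shelah 2001), and give it in full.

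Identify subsets of $\omega_1$ with their characteristic functions, and write $\mid_S$ for $\mid_{S\cap\Lambda}$. A *segment* is a binary sequence of countable ordinal length. By CH, there are $\aleph_1$ segments and $|\mathbf D|=\aleph_1$. A set of segments is *dense* iff every segment has an extension in it. A set $S$ *meets* it iff some initial segment of $S$ belongs to it.

*(4.1)* Given a segment $p$, dense sets $D_\xi$ for $\xi<\omega_1$, and a bit $b$, some $S$ extends $p$, meets every $D_\xi$, and has constant value $b$ on a club.

Indeed, put $p_0=p$. Obtain $p_{\xi+1}$ by appending $b$ to $p_\xi$ and then extending into $D_\xi$. Take unions at limits. The lengths of the $p_\xi$ form a club, on which their union has value $b$.

Say that $p$ *forces* a property of $S$ iff there is a family of at most $\aleph_1$ dense sets such that the property holds for every $S$ that extends $p$ and meets them all. Call a property *tame* iff the segments forcing it or its negation are dense. A property depending on countably many fixed coordinates is tame, and the negation of a tame property is tame.

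A disjunction of at most $\aleph_1$ tame properties $P_i$ is also tame. Let $p$ be given. If some extension of $p$ forces some $P_i$, it forces the disjunction. Otherwise, for each $i$, the segments that force $\neg P_i$ or are incompatible with $p$ form a dense set. Collect these dense sets, together with a witnessing family for each pair $(i,q)$ such that $q$ forces $\neg P_i$. This makes at most $\aleph_1$ dense sets, and they witness that $p$ forces the negation of the disjunction.

A quantifier over $\mathbf D$ is a conjunction or disjunction of size $\aleph_1$. By (1), the property "$\mid_S$ satisfies $C$" is thus tame for every quantified condition $C$.

Let $C$ be one of the given conditions. By (4.1) with $b=0$, no segment forces its failure. So the segments forcing it are dense. Collect this dense set and the witnessing families of its members, for all the given conditions. By (4.1) with $b=1$, some $S$ containing a club meets all these sets. Then $S\cap\Lambda$ is stationary, and $\mid_S$ satisfies every given condition. ∎

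Since CH is consistent with ZFC if ZFC is consistent, no characterization of the kind described in (b) can be proved in ordinary set theory. Some bound on the number of conditions is needed, because one existential condition can exclude any single operator.

## 5 Finite characterizations with atoms

We now show that the predicate $\mathrm{At}$ removes the obstacle of Proposition 10. First we reduce representability to the absence of cycles among pairs of valuations. Then we show that extended postulates can follow paths among such pairs.

Consider two postulates, in which lower-case variables range over valuations.

**(P1)** $w\in V\mid W$ iff $w\in W$ and $\forall w'\in W\ \exists v\in V\ \forall v'\in V,\ w\in\{v,v'\}\mid\{w,w'\}$.

**(P2)** If $w$ lies in both $v\mid\{w,w'\}$ and $v'\mid\{w,w'\}$, then it lies in $\{v,v'\}\mid\{w,w'\}$. If it lies in neither, then it does not lie in $\{v,v'\}\mid\{w,w'\}$.

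Fix a set $\Pi$ of properties among symmetry, identity respect and HIR. Given an operator, record the following formal comparisons:

- Whenever $(v,w)$ is linked to $(v',w')$, record $(v,w)\le(v',w')$ if $w\in\{v,v'\}\mid\{w,w'\}$, and record $(v',w')<(v,w)$ otherwise.
- If $\Pi$ contains symmetry, record all $(v,w)\le(w,v)$.
- If $\Pi$ contains identity respect, record $(v,v)\le(w,w)$ and $(v,v)<(v,w)$ for all $v\ne w$.
- If $\Pi$ contains HIR, record $(v,w)<(v,x)$ whenever $|v\triangle w|<|v\triangle x|$.

For pairs $x,y$, write $xRy$ iff $x\le y$ or $x<y$ is recorded. Let $R^*$ be the reflexive and transitive closure of $R$.

**(P3)** If $x<y$ is recorded, then $yR^*x$ fails.

**Lemma 14.** Suppose that the language is finite or that $\Pi$ contains symmetry. An operator is represented by a pseudo-distance with the properties in $\Pi$ iff it satisfies (P1), (P2) and (P3).

**Proof.** We begin with two observations about any pseudo-distance $d$.

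First, $\mid_d$ satisfies (P2). This follows by comparing $\min(d(v,w),d(v',w))$ with $\min(d(v,w'),d(v',w'))$.

Second, suppose each $d(\cdot,w)$ attains a minimum $\mu(w)$ on $V$. Then $\mid_d$ satisfies (P1) for this $V$. It is enough to check that
$$\mu(w)\le\mu(w')\quad\text{iff}\quad\exists v\in V\ \forall v'\in V,\ w\in\{v,v'\}\mid_d\{w,w'\}.$$
From left to right, take $v$ attaining $\mu(w)$. From right to left, take $v'$ attaining $\mu(w')$.

*Direction "→".* Let $d$ represent $\mid$. The minima exist because $V\mid w\neq\emptyset$, so (P1) and (P2) hold. By Lemma 4 and the properties in $\Pi$, every recorded comparison is true of $d$. This gives (P3).

*Direction "←".* As in Lemma 2.1 of (Lehmann, Magidor, and Schlechta 2001), factor the preorder $R^*$ by its equivalence relation and extend the resulting partial order to a total one. Let $d(v,w)$ be the class of $(v,w)$. Every recorded comparison is true of $d$, the strict ones by (P3). So $d$ has the properties in $\Pi$.

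The comparisons recorded for $v=v'$ show that $w\in v\mid\{w,w'\}$ iff $w\in v\mid_d\{w,w'\}$. Hence the same pairs are linked for $\mid$ and for $\mid_d$. It follows that
$$w\in\{v,v'\}\mid\{w,w'\}\quad\text{iff}\quad w\in\{v,v'\}\mid_d\{w,w'\}.\tag{∗}$$
Indeed, if both or neither of $v,v'$ select $w$, we use (P2). Otherwise, after exchanging $v$ and $v'$ if necessary, $(v,w)$ is linked to $(v',w')$. We then use the recorded comparison and Lemma 4.

Each $d(\cdot,w)$ attains a minimum on each $V\in\mathbf D$. This is clear in a finite language. In the symmetric case, take $v\in w\mid V$. By (P1), $v\in V$ and $v\in w\mid\{v,v'\}$ for every $v'\in V$. So $d(v,w)=d(w,v)\le d(w,v')=d(v',w)$.

Thus both $\mid$ and $\mid_d$ satisfy (P1). By (∗), they agree on $\mathbf D\times\mathbf D$. ∎

The next lemma is where atoms are used. Its last step, a bounded number of rounds of path shortening, is the idea of (Nepomnjaščiĭ 1970).

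**Lemma 15.** Let a formula in the signature $(\subseteq,\mid,\mathrm{At})$ define a binary relation $R$ on pairs of valuations. There is a formula in the same signature that defines $R^*$, for every language and every operator.

**Proof.** Valuations are the singletons in $\mathbf D$, and "$p\in v$" means $\{v\}\subseteq M_p$. So $\mathrm{At}$ lets us define the Boolean operations on valuations, seen as sets of atoms. In particular, for a valuation $H$ we can define
$$[u,v]=(u\cap H)\cup(v\setminus H).$$
Finiteness is definable too. By compactness, $U\in\mathbf D$ is finite iff $U\setminus\{u\}$ is empty or in $\mathbf D$ for every $u\in U$.

Given $H$ and sets $U,E_1,\dots,E_4\in\mathbf D$, say that $u\in U$ *names* $(v,w)$ iff
$$[u,v]\in E_1,\qquad[v,u]\in E_2,\qquad[u,w]\in E_3,\qquad[w,u]\in E_4.$$
Call these data a *code* iff $U$ is finite and each $u\in U$ names exactly one pair. In a code, write $u\to u'$ iff the pairs named by $u$ and $u'$ are related by $R$.

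Let $xR^\sharp y$ hold iff one of the following holds:

- An $R$-path of at most two steps leads from $x$ to $y$.
- There are a code and $u,u'\in U$ naming $x,y$, such that every subset of $U$ that contains $u$ and is closed under $\to$ contains $u'$.

All non-empty subsets of a finite $U$ lie in $\mathbf D$. So this is a first-order definition, and $R^\sharp\subseteq R^*$.

Conversely, let $(v_1,w_1),\dots,(v_K,w_K)$ be an $R$-path. Suppose there are $H$ and $u_1,\dots,u_K$ such that the sets $u_i\cap H$ are distinct and the sets $u_i\setminus H$ are distinct. Put
$$U=\{u_i\}_i,\quad E_1=\{[u_i,v_i]\}_i,\quad E_2=\{[v_i,u_i]\}_i,\quad E_3=\{[u_i,w_i]\}_i,\quad E_4=\{[w_i,u_i]\}_i.$$
Then $[u_i,v]\in E_1$ iff $v\setminus H=v_i\setminus H$, and $[v,u_i]\in E_2$ iff $v\cap H=v_i\cap H$. The same holds for $w$ with $E_3,E_4$. So $u_i$ names exactly $(v_i,w_i)$, and $R^\sharp$ relates the ends of the path.

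In an infinite language such $H$ and $u_i$ exist for every $K$, so $R^\sharp=R^*$. With $n$ atoms they exist for paths of up to $K=2^{\lfloor n/2\rfloor}$ pairs.

Now apply $\sharp$ seven times. The result is contained in $R^*$, and it equals $R^*$ in infinite languages. With $n$ atoms, it relates the ends of every path of at most $\max(2,K-1)^7$ steps, and there are only $4^n$ pairs. For $n\le3$, we have $2^7\ge4^n$. For $n\ge4$, we have $K\ge4$ and $(K-1)^7\ge4K^4\ge4^n$. So the result is $R^*$ in all cases. ∎

**Proposition 16.** Each of the following families is characterized by a single extended postulate, the same for all the languages indicated:

(a) the symmetric distance operators, in all languages;

(b) the symmetric HIR distance operators, in all finite or countable languages;

(c) the distance operators, in all finite languages;

(d) the HIR distance operators, in all finite languages;

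(e) the metric operators, in all finite languages.

In (a)–(d), one may also require respect of identity.

**Proof.** Take the conjunction of (P1), (P2) and (P3) for the relevant $\Pi$. By Lemma 14, it characterizes the family. By Lemma 15, it is an extended postulate, provided that the recorded comparisons are definable.

Only the HIR comparisons need an argument. Let $X,Y$ be subsets of an at most countable $\mathcal A$. Then $|X|<|Y|$ iff, by deleting one atom from each side finitely many times, one can pass from $(X,Y)$ to some $(\emptyset,Y')$ with $Y'\ne\emptyset$. A single deletion step is a definable relation on pairs of valuations, so Lemma 15 applies again.

For (e), take symmetry and identity respect. In a finite language, the non-least values of such a pseudo-distance can be embedded in order into $[1,2]$, and the least value sent to $0$. This gives a metric with the same operator. ∎

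## 6 Conclusion

The loop condition has no finite first-order replacement in the vocabulary of entailment and revision. This remains so with any alternation of quantifiers, and it already holds for metrics over the finite languages taken together.

With a predicate for atoms, a finite replacement exists in the symmetric case and in the finite case. It works by coding pairs of valuations, and we do not offer it as a principle of rationality. It shows that the restriction on vocabulary in Proposition 10 is necessary.

The non-symmetric infinite case has a further obstacle. An operator can agree with some distance operator on every countable set of arguments and still not be one. For a countable language under CH, this defeats every set of extended postulates. We do not know whether CH can be removed from Proposition 13(b).
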